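# The Optimal Order of Scenario Approximation for Two-Stage Stochastic Cournot-Nash Equilibrium with Smooth Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-stage Cournot game with $J\ge2$ agents and linear demand can be solved by regularizing its complementarity system with a parameter $\epsilon\le1$ and replacing the distribution by $\nu$ scenarios. We determine how accurate this can be when the scenarios have demand slopes bounded away from zero and are chosen, together with their probabilities, independently of the linear production costs. We assume that the random data lie in a compact set of positive values, that the price-to-slope ratios have a density, and that with positive probability every agent would supply in the absence of capacity limits. If the quadratic cost coefficients are small enough, the first-stage error, averaged over the linear costs, is at least a constant times
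$$\epsilon+\nu^{-\beta_J},\qquad \beta_J=\frac{4J-2}{3J-2}.$$
For smooth densities, a lattice rule attains this order up to a factor $(\log\nu)^{J-1}$, uniformly in the linear costs. The optimal exponent therefore exceeds $4/3$ for every number of agents. The constants depend on $J$, the distribution and the quadratic costs.

## 1. Introduction

We study the production and supply game of Jiang, Shi, Wang and Chen [11]. Each agent fixes its production before the market is known and later sells at most that amount. The method of [11] regularizes the equilibrium conditions and applies sample average approximation (SAA). It is shown there that the second-stage regularization error is $O(\epsilon)$, and that the method converges when first $\nu\to\infty$ and then $\epsilon\downarrow0$. No rate in $\nu$ is given. We ask how far a better choice of scenarios can improve this method.

Two-stage stochastic variational inequalities were developed in [3, 13], and a related oil market model appears in [5]. Chen, Shapiro and Sun [4] proved exponential probability bounds for SAA, which estimates expectations at the order $\nu^{-1/2}$. Chen, Sun and Xu [6] bounded the error of a partition scheme by the largest cell diameter, which gives $O(\nu^{-1/d})$ in dimension $d$. See [2] for recent work on differential problems. For two-stage linear programs, Heitsch, Leövey and Römisch [9] gave conditions under which lattice rules can approach the order $\nu^{-1}$. Henrion and Römisch [10] posed optimal scenario generation as uniform approximation over first-stage decisions, a viewpoint we follow. Limits of scenario reduction in the Wasserstein distance are given in [14]. For general mixtures of ReLU functions in dimension $d$, the order $\nu^{-1/2-3/(2d)}$ is optimal up to logarithms [15]. To our knowledge, the literature contains neither an order better than $\nu^{-1}$ for the present game nor a lower bound for arbitrary scenario sets.

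Our contributions, under the assumptions of Section 2, are the following.

- For small enough quadratic costs, every set of $\nu$ weighted scenarios has mean error at least a constant times $\epsilon+\nu^{-\beta_J}$. The bound holds for each fixed distribution and covers randomized rules (Theorem 4.1).
- For smooth densities, a lattice refined along the common demand shock attains this order up to logarithms (Theorem 4.2). Thus $o(\delta^{-3/4})$ scenarios give accuracy $\delta$, for every fixed $J$.
- For $\epsilon=0$ and $J\ge3$, evenly separated scenarios cannot attain the optimal order. Moreover, the constant in the upper bound cannot be controlled by fewer than about $J/3$ derivatives of the density (Section 5).

Both bounds come from one substitution, which separates the agents after a derivative in the direction of the common shock. The other tools are classical: reduction of a Cournot game to its total supply [17], test functions vanishing at the nodes [1], and averaging over lattice generators [12, 16]. Resolving one direction finely is related to preintegration [8].

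Section 2 states the model, and Section 3 describes the structure of the second-stage multiplier. Section 4 proves the two bounds. Section 5 treats separation and smoothness, and Section 6 concludes. Two estimates are proved in the Appendix.

## 2. Two-stage stochastic Cournot-Nash game

Agent $j\in\{1,\dots,J\}$, where $J\ge2$, produces $x_j\ge0$ at cost $\frac12c_jx_j^2+a_jx_j$, with $c_j,a_j>0$. After observing $\xi=(\gamma,p)\in(0,\infty)\times\mathbb R^J$, it supplies $y_j\in[0,x_j]$ and earns $(p_j-\gamma e^Ty)y_j$. Here $e=(1,\dots,1)^T$. Put $C=\operatorname{diag}(c_1,\dots,c_J)$ and $\underline c=\min_jc_j$.

For a distribution $Q$ of $\xi$ and $\epsilon\in[0,1]$, the regularized system of [11] is
$$
\begin{aligned}
0&\le x\ \perp\ Cx-\mathbb E_Q[\lambda(\xi)]+a\ge0,\\
0&\le y(\xi)\ \perp\ \gamma(I+ee^T)y(\xi)+\lambda(\xi)-p\ge0,\\
0&\le\lambda(\xi)\ \perp\ x-y(\xi)+\epsilon\lambda(\xi)\ge0,
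\end{aligned}\tag{2.1}
$$
with the last two lines holding $Q$-almost surely. We denote its first-stage solution by $x_Q^\epsilon(a)$. The equilibrium for the true distribution $P$ is $x^*(a)=x_P^0(a)$.

**Assumption 2.1.**

1. $P$ is supported in $[\gamma_0,\gamma_1]\times[\underline p,\bar p]^J$, where $\gamma_0,\underline p>0$.
2. The vector $b=p/\gamma$ has a Lebesgue density.
3. $P\{(J+1)\min_jp_j>e^Tp\}>0$.

Set
$$\theta=\frac1{J+1},\qquad \hat y(b)=(I+ee^T)^{-1}b=b-\theta(e^Tb)e .$$
The third condition says that the unconstrained Cournot supply $\hat y(b)$ is positive with positive probability. Define the compactly supported, integrable function $\rho\ge0$ by
$$\mathbb E_P[\gamma F(b)]=\int F(b)\rho(b)\,db\quad\text{for all bounded measurable }F,$$
and put $\bar\gamma=\mathbb E_P[\gamma]=\int\rho$. The lower bound needs only Assumption 2.1, while the upper bound also needs the following.

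**Assumption 2.2.** $\rho\in C^\infty(\mathbb R^J)$.

This holds if $\xi$ has a $C^\infty$ density on $\mathbb R^{J+1}$. It also holds if $p$ has a $C^\infty$ density on $\mathbb R^J$ and is independent of $\gamma$.

Let $\mathcal Q_\nu$ be the set of probability distributions $Q=\sum_\ell w_\ell\delta_{(\gamma_\ell,p_\ell)}$ with at most $\nu$ atoms in $[\gamma_0,\infty)\times\mathbb R^J$. The lower bound on the slopes is the standing assumption of [11]. The atoms need not lie in the support of $P$.

We require one $Q$ to serve all $a\in\mathcal A=(0,\bar p]^J$, as is needed when costs are calibrated to market shares in [11]. Without this requirement the question is trivial: by Carathéodory's theorem, $J+1$ scenarios reproduce any one known equilibrium.

Throughout, $\|\cdot\|$ is the Euclidean norm and $\partial_e=\sum_i\partial_i$. The letter $K$ denotes positive constants that may depend on $J,P,C$, but not on $\nu,\epsilon,Q,a$.

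## 3. Structure of the second-stage multiplier

We first restate the solution formula of [11, Section 3]. For $x\ge0$, put
$$\sigma=\frac1{1+\epsilon\gamma},\qquad\psi_i(t)=\min\{t_+,x_i\}.$$
Let $T=T^\epsilon(x)\ge0$ be the root of
$$T=\sum_{i=1}^J\big[(1-\sigma)(b_i-T)_++\sigma\psi_i(b_i-T)\big].\tag{3.1}$$
The right side is nonincreasing in $T$, so the root is unique and Lipschitz in $(x,b)$.

**Lemma 3.1.** *The second-stage multiplier, taken to be the least one when $\epsilon=0$, is*
$$\lambda_j^\epsilon(x,\xi)=\gamma\sigma(b_j-T-x_j)_+ .$$
*Let $S=\{i:b_i-T>x_i\}$ have indicator vector $e_S$. For almost every $x$ there is $\kappa\in(0,\sigma]$ such that*
$$\nabla T=\kappa e_S,\qquad-\nabla_x\lambda^\epsilon=\gamma\sigma\big(\operatorname{diag}(e_S)+\kappa e_Se_S^T\big).\tag{3.2}$$
*Moreover, $|\lambda_j^\epsilon-\lambda_j^0|\le2\epsilon\gamma\|p\|_1$.*

*Proof.* Given $T=e^Ty$, the second-stage conditions separate by agent. Solving them gives the stated multiplier and shows that $y_i$ is the $i$-th term of (3.1).

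On each polyhedral region where $S$ and $A=\{i:b_i>T\}$ are constant, (3.1) is linear. It gives (3.2) with $\kappa=\sigma/(1+|A|-\sigma|S|)$.

Finally,
$$0\le T^\epsilon-\sum_i\psi_i(b_i-T^\epsilon)\le(1-\sigma)\|b\|_1,$$
so $|T^\epsilon-T^0|\le(1-\sigma)\|b\|_1$. The last claim follows from $1-\sigma\le\epsilon\gamma$. ∎

When $\epsilon=0$, other multipliers differ only in components with $x_j=0$, and passing to the least one preserves (2.1). Write $\lambda^0(x,\xi)=\gamma\Lambda(x,b)$ and
$$\bar\lambda(x)=\int\Lambda(x,b)\rho(b)\,db,\qquad\bar\lambda_Q^\epsilon(x)=\mathbb E_Q[\lambda^\epsilon(x,\xi)].$$
By (3.2), both maps are nonincreasing in every coordinate, and the first-stage maps are strongly monotone with modulus $\underline c$. Hence the first-stage solutions exist and are unique [7]. Adding the two relevant variational inequalities shows that $x^*(\cdot)$ is $\underline c^{-1}$-Lipschitz and that
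$$\|x_Q^\epsilon(a)-x^*(a)\|\le\underline c^{-1}\sup_{x\ge0}\|\bar\lambda_Q^\epsilon(x)-\bar\lambda(x)\|.\tag{3.3}$$

The next lemma is the substitution that separates the agents.

**Lemma 3.2.** *Let $h_1,\dots,h_J$ be continuous functions on $\mathbb R$ with finitely many affine pieces and $1+\sum_i\min h_i'>0$. Then $B(v)=v+\big(\sum_ih_i(v_i)\big)e$ is a homeomorphism of $\mathbb R^J$. For $F\in C_c^1(\mathbb R^J)$ and $t_0\in\mathbb R$,*
$$-\int\big(B^{-1}(u)_j-t_0\big)_+\,\partial_eF(u)\,du=\int_{v_j>t_0}F(B(v))\,dv .$$

*Proof.* Fix $v^0$ with $v_j^0=0$. Then $B(v^0+te)=v^0+\tau(t)e$, where the slopes of $\tau$ lie between two fixed positive constants. This gives the first claim. Substitution and integration by parts give
$$-\int(t(\tau)-t_0)_+\frac{d}{d\tau}F(v^0+\tau e)\,d\tau=\int_{t_0}^\infty F(v^0+\tau(t)e)\,dt .$$
Now integrate over $v^0$. ∎

As a first consequence, one differential operator removes everything from $\Lambda_1(\cdot,b)$ except a singularity at a single point. Define the operator of order $2J$
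$$\mathcal D=\partial_e\,\partial_2\cdots\partial_J\prod_{i=1}^J(\partial_i-\theta\partial_e).$$

**Theorem 3.1.** *For every $b\in\mathbb R^J$ and $\varphi\in C_c^\infty((0,\infty)^J)$,*
$$\int\Lambda_1(x,b)\,\mathcal D\varphi(x)\,dx=\theta^{J-1}(\partial_e^{J-1}\varphi)(\hat y(b)).\tag{3.4}$$

*Proof.* By a partition of unity, we may assume that $\varphi$ is supported in a small neighbourhood of a point $\bar x>0$. Write $T=T^0$ and $\hat y=\hat y(b)$.

*Case 1: $b_i\le T(\bar x)$ for some $i$.* Then $i\notin S$ near $\bar x$. There we have $\Lambda_1=0$ if $i=1$, and $\partial_i\Lambda_1=0$ if $i\ge2$. So the left side vanishes. Also $\hat y\ne\bar x$, since otherwise $T=\theta e^Tb$ would solve (3.1) and give $b_i-T=\bar x_i>0$. So the right side vanishes when the neighbourhood is small.

*Case 2: $b_i>T(\bar x)$ for all $i$.* Put $v=b-Te-x$. Near $\bar x$, equation (3.1) reads $(J+1)T=e^Tb-\sum_i(v_i)_+$. Equivalently,
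$$\hat y-x=B(v):=v-\theta\sum_i(v_i)_+\,e,$$
so $\Lambda_1(x,b)=(B^{-1}(\hat y-x)_1)_+$. Let $e_i$ be the $i$-th unit vector, $d_i=e_i-\theta e$, and $\phi(u)=\varphi(\hat y-u)$. Since $\mathcal D$ has even order, Lemma 3.2 shows that the left side of (3.4) equals
$$-\int_{v_1>0}\Big(\partial_{d_1}\prod_{i\ge2}\partial_i\partial_{d_i}\,\phi\Big)(B(v))\,dv .$$
We have $B(v)=\sum_iB_i(v_i)$, where $B_i(t)=te_i$ for $t\le0$ and $B_i(t)=td_i$ for $t\ge0$. For every $F\in C_c^\infty(\mathbb R^J)$,
$$\int_0^\infty\partial_{d_1}F(z+B_1(t))\,dt=-F(z),$$
$$\int_{\mathbb R}\partial_i\partial_{d_i}F(z+B_i(t))\,dt=\partial_{d_i}F(z)-\partial_iF(z)=-\theta\partial_eF(z).$$
Integrating one variable at a time gives $(-\theta)^{J-1}\partial_e^{J-1}\phi(0)$, which is the right side of (3.4). ∎

The second consequence is a Fourier estimate. Write $\hat f(\omega)=\int f(b)\exp(-\mathrm i\omega^Tb)\,db$, $\langle t\rangle=1+|t|$ and $\Omega=e^T\omega$, and set
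$$m_j(\omega)=\frac1{\langle\Omega\rangle\langle\omega_j\rangle}\prod_{i\ne j}\frac{\langle\Omega\rangle}{\langle\omega_i\rangle\langle\omega_i+\Omega\rangle}.$$

**Theorem 3.2.** *Under Assumptions 2.1 and 2.2, the function $f=\Lambda_j(x,\cdot)\rho$ satisfies $|\hat f(\omega)|\le Km_j(\omega)$ for all $\omega$, uniformly in $x\ge0$.*

The proof is in the Appendix. In a generic direction, $m_j$ decays like $\|\omega\|^{-J-1}$. In a generic direction within the hyperplane $\Omega=0$, it decays like $\|\omega\|^{1-2J}$. Our lattice rule exploits this difference.

## 4. Convergence analysis

### 4.1. A lower bound for all scenario sets

Assumption 2.1 is in force throughout this subsection. Let $g$ be the density of the image of $\rho\,db$ under $\hat y$. Let $Z$ be the part of the support of the distribution $\partial_e^{J-1}g$ that lies in $(0,\infty)^J$.

**Lemma 4.1.** *There is $x^0\in Z$ with $\bar\lambda(x^0)>0$.*

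*Proof.* We first show that $Z$ is infinite. Suppose not, and let $V$ be the open orthant minus the lines through $Z$ parallel to $e$. For $F\in C_c^\infty(V)$, the function
$$\varphi(x)=\int_0^\infty\frac{t^{J-2}}{(J-2)!}F(x-te)\,dt$$
is supported in $V$ and satisfies $\partial_e^{J-1}\varphi=F$. Cutting it off far from the support of $g$ gives $\int Fg=0$. Thus $g=0$ almost everywhere in the orthant, contrary to Assumption 2.1.

It remains to show that each $\bar\lambda_j$ vanishes at no more than one point of $Z$. Suppose it vanishes at $x,x'\in Z$. The vector $b'=x'+(e^Tx')e$ lies in the support of $\rho$, so $\Lambda_j(x,b')=0$. Let $T$ be the root of (3.1) for $(x,b')$ and $\epsilon=0$. At the value $e^Tx'$, the right side of (3.1) is $\sum_i\min\{x_i,x_i'\}$. Hence $T\le e^Tx'$, with equality only if $x'\le x$. Now $\Lambda_j(x,b')=0$ gives
$$x_j'-x_j\le T-e^Tx'\le0 .$$
Exchanging $x$ and $x'$ forces equality throughout. Therefore $x'\le x\le x'$. ∎

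Put $c^*=\min_j\bar\lambda_j(x^0)/x_j^0$, and assume from now on in this subsection that $c_j<c^*$ for all $j$. Then $x^0$ lies in the open set
$$U=\{x>0:\ a(x)>0\},\qquad a(x):=\bar\lambda(x)-Cx .$$
For $x\in U$ we have $a(x)\in\mathcal A$ and $x^*(a(x))=x$. Also, $0<x'\le x\in U$ implies $x'\in U$.

Use the coordinates $t=x_1$ and $u_i=x_i-x_1$ for $i\ge2$. In these coordinates $\partial_t=\partial_e$ and $\partial_{u_i}=\partial_i$. Fix an open box $X=I\times W$ around $x^0$, with sides at most $1$ and closure in $U$. Products span a dense subspace of the test functions. Hence there is $\varphi_0=\phi_0(t)\eta_0(u)\in C_c^\infty(X)$ such that
$$\int F_0\,g=1,\qquad F_0:=\partial_e^{J-1}\varphi_0 .$$

For arbitrary $\alpha_\ell\in\mathbb R$ and $b_\ell\in\mathbb R^J$, $1\le\ell\le\nu$, put
$$G(x)=\bar\lambda_1(x)-\sum_\ell\alpha_\ell\Lambda_1(x,b_\ell).$$
We call the points $\hat y(b_\ell)$ *nodes*. By Theorem 3.1, for $\varphi\in C_c^\infty(X)$ and $F=\partial_e^{J-1}\varphi$,
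$$\Big|\int Fg-\sum_\ell\alpha_\ell F(\hat y(b_\ell))\Big|\le\theta^{1-J}\,\|\mathcal D\varphi\|_\infty\int_X|G| .\tag{4.1}$$

**Proposition 4.1.** *For every choice of $\alpha_\ell$ and $b_\ell$, we have $\int_X|G|\ge K^{-1}\nu^{-\beta_J}$.*

*Proof.* We modify $F_0$ so that it vanishes at all nodes. Let $\delta\in(0,1)$ be a small constant, fixed below. Define $M,R\ge1$ by
$$R=M^{J/2},\qquad\delta^2M^{J-1}R=\nu .$$
Partition the $u$-space into the cubes $M^{-1}(k+[0,1)^{J-1})$, $k\in\mathbb Z^{J-1}$. Call $k$ *good* if at most $\delta R$ nodes have their $u$-coordinate in its cube. There are at most $\delta M^{J-1}$ other cubes, and their total volume is at most $\delta$.

For good $k$, choose a smooth $\zeta_k:\mathbb R\to[0,1]$ with the following properties. It vanishes at the $t$-coordinates of the nodes of that cube, it equals $1$ outside a set of measure $4\delta$, and $|\zeta_k^{(n)}|\le KR^n$ for $n\le2$. Such a function is obtained by mollifying, at radius $1/R$, the indicator of the set of points at distance more than $1/R$ from those coordinates.

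Fix a nonzero, nonnegative $\eta\in C_c^\infty(I)$, and put
$$f_k=\zeta_k\big(\phi_0^{(J-1)}-\eta\pi_k\big).$$
Here $\pi_k$ is the polynomial of degree at most $J-2$ for which $\int t^nf_k\,dt=0$ for $0\le n\le J-2$. The matrix of this linear system is within $O(\delta)$ of the fixed positive definite matrix $\big(\int\eta\,t^{n+n'}dt\big)$. Its right side is $O(\delta)$, because the corresponding moments of $\phi_0^{(J-1)}$ vanish. So for small $\delta$, the polynomial $\pi_k$ exists and has coefficients $O(\delta)$. The moment conditions imply that $f_k=\Phi_k^{(J-1)}$ for some $\Phi_k\in C_c^\infty(I)$.

Take $\chi\in C_c^\infty((0,1)^{J-1})$ with values in $[0,1]$, equal to $1$ on a set of measure at least $1-\delta$. Define
$$\varphi(t,u)=\eta_0(u)\sum_{k\text{ good}}\chi(Mu-k)\Phi_k(t),\qquad F=\partial_t^{J-1}\varphi .$$
Then $F$ vanishes at every node. Moreover $\|F-F_0\|_\infty\le K_0$ and $\|F-F_0\|_{L^1}\le K_0\delta$, with $K_0$ independent of $\delta$. For every $n>0$,
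$$\Big|\int(F-F_0)g\Big|\le nK_0\delta+K_0\int_{g>n}g .$$
Fix $n$ and then $\delta$, independently of $\nu$ and the nodes, so that this is at most $1/2$. The left side of (4.1) is then at least $1/2$.

Every monomial of $\mathcal D$ has the form $\partial_t^n\partial_u^\mu$, with $1\le n\le J+1$ and $|\mu|=2J-n$. Applied to $\varphi$, it is bounded by $KM^{2J-n}R^{(n-J+1)_+}$. Hence
$$\|\mathcal D\varphi\|_\infty\le K\big(M^{2J-1}+M^JR+M^{J-1}R^2\big)\le KM^{2J-1}\le K\nu^{\beta_J},$$
where we used $M^{(3J-2)/2}=\nu/\delta^2$. The claim follows from (4.1). ∎

Next we show that regularized scenarios cannot evade this bound, and that no choice of scenarios cancels the regularization error. Let $\underline x=\inf_Xx_1>0$. Fix an open cube $X'$ with closure in $U$, on which
$$2\|x\|_1<\min\{\underline x,\ \underline p/\gamma_1\}.$$
For $Q\in\mathcal Q_\nu$, put
$$E=\bar\lambda_1-(\bar\lambda_Q^\epsilon)_1,\qquad\Delta=\int_{X\cup X'}|E| .$$

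**Lemma 4.2.** *We have $\Delta\ge K^{-1}(\epsilon+\nu^{-\beta_J})$.*

*Proof.* On $X'$ all capacities bind $P$-almost surely. Hence $\bar\lambda_1(x)=\mathbb E_P[p_1]-\bar\gamma(x_1+e^Tx)$ there. Let $\sigma_\ell$ and $S_\ell(x)$ belong to the $\ell$-th scenario, and put $\alpha_\ell=w_\ell\gamma_\ell\sigma_\ell$. By (3.2), almost everywhere on $X'$,
$$(\partial_1-2\partial_2)E\ge\sum_\ell\alpha_\ell(1-\sigma_\ell)\mathbf 1_{\{1\in S_\ell\}},\qquad
\partial_1E\le-2\bar\gamma+2\sum_\ell\alpha_\ell\mathbf 1_{\{1\in S_\ell\}} .$$
Fix a nonnegative $\chi\in C_c^\infty(X')$ with integral $1$, and let $s_\ell=\int\chi\,\mathbf 1_{\{1\in S_\ell\}}$. Multiplying by $\chi$ and integrating by parts gives
$$\sum_\ell\alpha_\ell(1-\sigma_\ell)s_\ell\le K\Delta,\qquad\sum_\ell\alpha_\ell s_\ell\ge\bar\gamma-K\Delta .\tag{4.2}$$
Since $1-\sigma_\ell\ge\epsilon\gamma_0/(1+\gamma_0)$ and $\epsilon\le1$, we obtain $\epsilon\le K\Delta$.

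Now consider one scenario. Put $b'=b-T^\epsilon(0)e$ and $\tau=T^\epsilon(x)-T^\epsilon(0)$. By (3.2), $0\le\tau\le\|x\|_1$. Subtracting the two instances of (3.1) gives
$$\tau-\sum_i\psi_i(b_i'-\tau)=(1-\sigma)\sum_i\big[(b_i'-\tau)_+-(b_i')_+-\psi_i(b_i'-\tau)\big].$$
Thus $\tau$ is within $(J+1)(1-\sigma)\|x\|_1$ of the unregularized root for $(x,b')$. Since $\lambda_1^\epsilon=\gamma\sigma(b_1'-\tau-x_1)_+$,
$$|\lambda_1^\epsilon(x,\xi)-\gamma\sigma\Lambda_1(x,b')|\le K\gamma\sigma(1-\sigma)\qquad(x\in X).$$
If $b_1'\le\underline x$, both terms on the left vanish on $X$. If $b_1'>\underline x$, then $1\in S$ throughout $X'$, so this scenario has $s_\ell=1$. Summing over the scenarios and using (4.2), we get
$$\int_X\Big|\bar\lambda_1-\sum_\ell\alpha_\ell\Lambda_1(\cdot,b_\ell')\Big|\le K\Delta .$$
Proposition 4.1 now gives $\nu^{-\beta_J}\le K\Delta$. ∎

It remains to pass from multipliers to equilibria. This needs an argument, because the slopes $\gamma_\ell$ have no upper bound.

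**Lemma 4.3.** *We have $\int_U\|x_Q^\epsilon(a(x))-x\|\,dx\ge K^{-1}\min\{1,\Delta\}$.*

*Proof.* Choose $r>0$ with $X\cup X'\subset[4r,\infty)^J$. Then $(0,r)^J\subset U$. If the integrand is at least $r$ throughout $(0,r)^J$, we are done. Otherwise some $a\in\mathcal A$ has $\tilde x=x_Q^\epsilon(a)\le2re$, and
$$\bar\lambda_Q^\epsilon(2re)\le\bar\lambda_Q^\epsilon(\tilde x)\le C\tilde x+a\le Ke .$$
If $x\ge3re$ and $j\in S_\ell(x)$, monotonicity of $T$ gives $\lambda_j^\epsilon(2re,\xi_\ell)\ge\gamma_\ell\sigma_\ell r$. Therefore
$$\sum_{\ell:\,S_\ell(x)\ne\emptyset}w_\ell\gamma_\ell\sigma_\ell\le K .$$
By (3.2), $\bar\lambda_Q^\epsilon$ is bounded by $K$ and is $K$-Lipschitz on $[3r,\infty)^J$.

Let $x\in X\cup X'$ and $\tilde x=x_Q^\epsilon(a(x))$. If $\|\tilde x-x\|<r$, then $\tilde x\ge3re>0$, so
$$\bar\lambda_Q^\epsilon(\tilde x)-C\tilde x=a(x)=\bar\lambda(x)-Cx .$$
This gives $|E(x)|\le K\|\tilde x-x\|$. If $\|\tilde x-x\|\ge r$, the same inequality holds because $|E(x)|\le K$. Integrating over $X\cup X'$ completes the proof. ∎

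**Theorem 4.1.** *Under Assumption 2.1 there is $c^*>0$, depending only on $P$, with the following property. If $0<c_j<c^*$ for all $j$, then for all $\nu\ge1$, $\epsilon\in[0,1]$ and $Q\in\mathcal Q_\nu$,*
$$\int_{\mathcal A}\|x_Q^\epsilon(a)-x^*(a)\|\,da\ge K^{-1}\big(\epsilon+\nu^{-\beta_J}\big).$$
*Consequently, for every random $Q\in\mathcal Q_\nu$ whose law does not depend on $a$, some $a\in\mathcal A$ has expected error at least $K^{-1}(\epsilon+\nu^{-\beta_J})$.*

*Proof.* The map $a(\cdot):U\to\mathcal A$ has the $\underline c^{-1}$-Lipschitz left inverse $x^*$. Hence the integral in Lemma 4.3 is at most $\underline c^{-J}$ times the integral in the theorem. The first claim now follows from Lemma 4.2, and the second from Fubini's theorem. ∎

Some bound on the $c_j$ is necessary. If they are all large, production is so small that every capacity binds almost surely. The single scenario $\mathbb E_P[\xi]$ is then exact for $\epsilon=0$.

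### 4.2. A lattice rule attaining the bound

Fix $L$ such that $\rho$ is supported in $(0,L)^J$. For large $\nu$, choose a prime $N$ and an integer $R$ by
$$\tfrac12\nu^{(2J-2)/(3J-2)}\le N\le\nu^{(2J-2)/(3J-2)},\qquad R=\lceil N^{J/(2J-2)}\rceil-1 .$$
Then $1\le R<N$ and $NR\le\nu$. For a generator $z\in\{0,\dots,N-1\}^J$, put
$$b_{kl}=L\Big\{\frac{kz}N+\frac{le}R\Big\},\qquad0\le k<N,\quad0\le l<R,$$
where the braces denote componentwise fractional parts. Let $Q_z$ give the scenario $(\bar\gamma,\bar\gamma b_{kl})$ a probability proportional to $\rho(b_{kl})$.

Put $s=(2J-1)/(J-1)\in(2,3]$. The following sums, over $n\in\mathbb Z^J$, are estimated in the Appendix.

**Lemma 4.4.** *With constants depending only on $J$:*

1. *$\sum_{e^Tn=t}m_j(n)\le Kt^{-2}\log^{J-1}(1+|t|)$ for integers $t\ne0$.*
2. *$\sum_{e^Tn=0}\min\{1,m_j(n)/\delta\}\le K\delta^{-1/s}$ for $0<\delta\le1$.*
3. *$\sum_{e^Tn=0,\ 0\ne n\in N\mathbb Z^J}m_j(n)\le KN^{-3}$.*

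**Theorem 4.2.** *Let Assumptions 2.1 and 2.2 hold, and let $c_1,\dots,c_J>0$ be arbitrary. For all large $\nu$, at least half of the generators $z$ give a distribution $Q_z\in\mathcal Q_\nu$ such that*
$$\sup_a\|x_{Q_z}^\epsilon(a)-x^*(a)\|\le K\big(\epsilon+\nu^{-\beta_J}(\log\nu)^{J-1}\big)\qquad\text{for all }\epsilon\in[0,1].$$
*This set of generators can be chosen to depend only on $J$ and $N$.*

*Proof.* Let
$$\mathcal L_z=\{n\in\mathbb Z^J\setminus\{0\}:\ N\mid z^Tn,\ R\mid e^Tn\},\qquad\mathcal E_z=\sum_j\sum_{n\in\mathcal L_z}m_j(n).$$
Draw $z$ uniformly. For $n\notin N\mathbb Z^J$, the event $N\mid z^Tn$ has probability $1/N$. We split $\mathcal E_z$ into three parts.

First consider $e^Tn\ne0$. If $n\in N\mathbb Z^J\cap\mathcal L_z$, then $NR\mid e^Tn$, because $N$ and $R$ are coprime. By part 1 of Lemma 4.4, the expected contribution is at most
$$K\big(N^{-1}R^{-2}+(NR)^{-2}\big)(\log N)^{J-1}\le KN^{-s}(\log N)^{J-1}.$$
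With probability at least $3/4$, the contribution is at most four times this bound.

Next consider $e^Tn=0$ and $n\notin N\mathbb Z^J$. By part 2, the sum of $\min\{1,m_j(n)/\delta\}$ over these terms has expectation at most $K\delta^{-1/s}/N$. This is at most $1/4$ for $\delta=K'N^{-s}$ with $K'$ large. With probability at least $3/4$, the sum is less than $1$. In that event no term is truncated, so the contribution to $\mathcal E_z$ is less than $\delta$.

By part 3, the remaining terms contribute at most $KN^{-3}\le KN^{-s}$. Thus at least half of the generators satisfy
$$\mathcal E_z\le KN^{-s}(\log N)^{J-1}\le K\nu^{-\beta_J}(\log\nu)^{J-1}.$$

Fix such a $z$, and let $f=\Lambda_j(x,\cdot)\rho$. Its $L$-periodization is continuous. By Theorem 3.2 and Lemma 4.4, its Fourier series converges absolutely. Summing the series over the points $b_{kl}$ gives
$$\Big|\frac{L^J}{NR}\sum_{k,l}f(b_{kl})-\int f\Big|\le\sum_{n\in\mathcal L_z}|\hat f(2\pi n/L)|\le K\mathcal E_z,$$
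uniformly in $x\ge0$. The same estimate holds for $f=\rho$, since $\hat\rho$ decays faster than any power. In particular, $Q_z$ is well defined for large $\nu$. Taking the quotient of the two sums gives
$$\sup_{x\ge0}\|\bar\lambda_{Q_z}^0(x)-\bar\lambda(x)\|\le K\mathcal E_z .$$
By Lemma 3.1, regularization adds at most $K\epsilon$. Now apply (3.3). ∎

## 5. The roles of clustering and smoothness

In this section, Assumptions 2.1 and 2.2 hold, $c_j<c^*$ for all $j$, and $\epsilon=0$. Then $E=G$ with $\alpha_\ell=w_\ell\gamma_\ell$ and $b_\ell=p_\ell/\gamma_\ell$.

For $J\ge3$, the points of $Q_z$ are packed much more closely along $e$ than those of a uniform grid. Some clustering of this kind is necessary.

**Proposition 5.1.** *For all small $h$, if the points $b_\ell$ of $Q$ are at mutual distance at least $h$, then*
$$\sup_{a>0}\|x_Q^0(a)-x^*(a)\|\ge K^{-1}h^{J+1}.$$

*Proof.* By Lemma 4.3, it suffices to bound $\Delta$ from below. Apply (4.1) to $\varphi_0$. Either $\Delta\ge K^{-1}$, or the nodes in the support of $\varphi_0$ have total weight $\sum\alpha_\ell\ge K^{-1}$. Assume the latter.

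The nodes are $\theta h$-separated. Choose a smooth $\phi$ supported in the open ball of radius $\theta/2$, with $\partial_e^{J-1}\phi(0)=1$. Summing over the nodes in the support of $\varphi_0$, put
$$\varphi(x)=h^{J-1}\sum_\ell\phi\big((x-\hat y(b_\ell))/h\big).$$
For small $h$, this function is supported in $X$. We have $\sum_\ell\alpha_\ell F(\hat y(b_\ell))\ge K^{-1}$, while integration by parts gives $|\int Fg|\le Kh^{J-1}$. Since $\|\mathcal D\varphi\|_\infty\le Kh^{-J-1}$, inequality (4.1) gives $\Delta\ge K^{-1}h^{J+1}$. ∎

Thus scenario sets with separation of order $\nu^{-1/J}$ cannot beat the exponent $1+1/J$. This is less than $\beta_J$ for $J\ge3$.

**Proposition 5.2.** *Let $0\le q\le J-2$ be an integer. For every large $\nu$ there is a distribution $P_\nu$, with smooth weighted density $\rho_\nu$, such that $\operatorname{supp}\rho_\nu=\operatorname{supp}\rho$, $\|\rho_\nu-\rho\|_{C^q}\le1$, and*
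$$\sup_{a>0}\|x_Q^0(a)-x_{P_\nu}^0(a)\|\ge K^{-1}\nu^{-1-(q+1)/J}\qquad\text{for all }Q\in\mathcal Q_\nu .$$

*Proof.* Take a closed cube in $X$ on which $g>0$. Divide it into at least $2\nu$ equal cubes, with side $h$ of order $\nu^{-1/J}$. In the $k$-th cube place a translate $\varphi_k$ of $h^{J-1}\phi(\cdot/h)$, where $\phi\ne0$ is a fixed test function on the unit cube. Put
$$F_k=\partial_e^{J-1}\varphi_k,\qquad g_\nu=g+\delta h^q\sum_kF_k .$$
For a small fixed $\delta$, the corresponding $\rho_\nu$ is nonnegative, has integral $\bar\gamma$, and has the required support and norm. Under $P_\nu$, let $\gamma=\bar\gamma$ and let $b$ have density $\rho_\nu/\bar\gamma$.

Given $Q$, let $\varphi$ be the sum of the $\varphi_k$ over the cubes with no node in their interior. At least half of the cubes qualify, so for large $\nu$,
$$\int Fg_\nu\ge K^{-1}h^q-Kh^{J-1}\ge K^{-1}h^q .$$
Inequality (4.1) for $P_\nu$ gives $\Delta\ge K^{-1}h^{q+J+1}$.

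Each $F_k$ has mean zero and $\Lambda$ is Lipschitz in $b$, so $\bar\lambda_{P_\nu}^0\to\bar\lambda$ uniformly. The proof of Lemma 4.3 uses the true distribution only through a bound on its expected multiplier and the inclusion $X\cup X'\subset U$. It therefore applies to $P_\nu$ with uniform constants, which proves the claim. ∎

The exponent $1+(q+1)/J$ is less than $\beta_J$ exactly when $q<(J-1)(J-2)/(3J-2)$. For such $q$, the constant in Theorem 4.2 cannot be controlled by the support and the $C^q$ norm of $\rho$.

## 6. Conclusion

Under Assumptions 2.1 and 2.2, and for small enough quadratic costs, the best error of the regularized scenario method has order $\epsilon+\nu^{-(4J-2)/(3J-2)}$, up to a factor $(\log\nu)^{J-1}$. The exponent stays above $4/3$ because the agents interact only through total supply. The results are asymptotic for fixed $J$. We have not determined the exact logarithmic factor or the growth of the constants with $J$.

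## Appendix

**Proof of Theorem 3.2.** Let $\rho$ be supported in $(0,L)^J$. Take a smooth $\eta$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$, and put
$$\rho_\Omega(b)=\eta(b_j)\int_0^\infty\rho(b+te)\exp(-\mathrm i\Omega t)\,dt .$$
This function is supported in $[-L-1,L]^J$. One integration by parts in $t$ shows that it and each of its derivatives are $O(\langle\Omega\rangle^{-1})$. Hence, for every $n$,
$$|\hat\rho_\Omega(\zeta)|\le K_n\langle\Omega\rangle^{-1}(1+\|\zeta\|)^{-n}.\tag{A.1}$$

The function $F(b)=\rho_\Omega(b)\exp(-\mathrm i\omega^Tb)$ satisfies $-\partial_eF=\rho\exp(-\mathrm i\omega^Tb)$ for $b_j>0$. For $b_j\le0$ we have $\Lambda_j=0$. Apply Lemma 3.2 with $h_i=\psi_i$ and $t_0=x_j$. By (3.1), $B^{-1}(b)=b-T^0e$, so
$$\hat f(\omega)=\int_{v_j>x_j}\rho_\Omega(B(v))\exp(-\mathrm i\omega^TB(v))\,dv .$$
On the support of the integrand, $0\le T^0\le JL$. Thus $v$ lies in a cube independent of $x$. We may therefore insert a factor $\prod_i\chi(v_i)$, with a fixed $\chi\in C_c^\infty(\mathbb R)$. Fourier inversion gives
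$$\hat f(\omega)=(2\pi)^{-J}\int\hat\rho_\Omega(\zeta)H(\omega-\zeta)\,d\zeta,\tag{A.2}$$
where
$$H(\omega)=\int_{v_j>x_j}\prod_i\chi(v_i)\exp\big(-\mathrm i[\omega_iv_i+(e^T\omega)\psi_i(v_i)]\big)\,dv .$$

This is a product of one-dimensional integrals. In the $j$-th factor $\psi_j$ is constant, so that factor is $O(\langle\omega_j\rangle^{-1})$. For $i\ne j$, the phase is continuous and has the successive slopes $\omega_i$, $\omega_i+\Omega$, $\omega_i$. We claim that the $i$-th factor has modulus at most
$$\frac{K\langle\Omega\rangle}{\langle\omega_i\rangle\langle\omega_i+\Omega\rangle}.$$
Estimating the three pieces separately gives the bound $K(\langle\omega_i\rangle^{-1}+\langle\omega_i+\Omega\rangle^{-1})$. This proves the claim if $|\omega_i|\le2\langle\Omega\rangle$.

Otherwise both slopes are comparable to $\omega_i$, and we integrate by parts twice on each piece. By continuity of the phase, the first-order boundary terms combine to
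$$O\big(|\omega_i^{-1}-(\omega_i+\Omega)^{-1}|\big)=O\big(|\Omega|\,\omega_i^{-2}\big).$$
All other terms are $O(\omega_i^{-2})$, and the claim follows.

Hence $|H(\omega)|\le K\langle\Omega\rangle m_j(\omega)$. The inequalities $\langle t-t'\rangle^{\pm1}\le\langle t\rangle^{\pm1}\langle t'\rangle$ then give
$$|H(\omega-\zeta)|\le K\langle\Omega\rangle m_j(\omega)(1+\|\zeta\|)^{3J}.$$
Insert this and (A.1), with $n=4J+1$, into (A.2). ∎

**Proof of Lemma 4.4.** *Part 1.* Since $\langle t\rangle\le\langle n_i\rangle+\langle n_i+t\rangle$, for $e^Tn=t$ we have
$$m_j(n)\le\langle t\rangle^{-1}\sum_{S\not\ni j}\ \prod_i\big\langle(n+te_S)_i\big\rangle^{-1}.$$
Fix $S$. The coordinates of $n'=n+te_S$ sum to $(1+|S|)t$, so $\|n'\|_\infty\ge|t|/J$. Consider the vectors with $2^l\le\|n'\|_\infty<2^{l+1}$. A largest coordinate contributes a factor at most $2^{-l}$ and is determined by the others. The products therefore sum to at most $K2^{-l}(l+1)^{J-1}$. Summing over $l\ge0$ with $2^{l+1}>|t|/J$ proves part 1.

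*Part 2.* If $e^Tn=0$, then $m_j(n)=\langle n_j\rangle\prod_i\langle n_i\rangle^{-2}$. Delete a coordinate of largest modulus to obtain $n'\in\mathbb Z^{J-1}$. Each $n'$ comes from at most $J$ vectors $n$, and
$$m_j(n)\le r^{-1}\prod_i\langle n_i'\rangle^{-2},\qquad r=\max_i\langle n_i'\rangle .\tag{A.3}$$
Put $r_0=\delta^{-1/(2J-1)}$. At most $Kr_0^{J-1}=K\delta^{-1/s}$ vectors have $r\le r_0$.

For the others, fix $\alpha\in(1/s,1/2)$ and use $\min\{1,m_j/\delta\}\le(m_j/\delta)^\alpha$. By (A.3), they contribute at most
$$K\delta^{-\alpha}\sum_{r>r_0}r^{-3\alpha+(J-2)(1-2\alpha)}\le K\delta^{-\alpha}r_0^{\,J-1-\alpha(2J-1)}=K\delta^{-1/s}.$$

*Part 3.* Here $0\ne n'\in N\mathbb Z^{J-1}$, so $r>N$. By (A.3), the sum is at most
$$JN^{-1}\big[(1+KN^{-2})^{J-1}-1\big]\le KN^{-3}.\qquad\blacksquare$$
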